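# An Error-Based Speed Governor for Safe Adaptive Control in Narrow Safe Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an adaptively controlled plant and its reference model can both cross a passage much narrower than the Lyapunov bound on the adaptive transient, when the adaptive law and its gains may not be changed. The plants have exactly measured states, constant matched uncertainties, and possibly unknown diagonal input gains. The target is approached along a given route. This may be a path of equilibria or, for analytic regressors, an interpolation between almost periodic motions.

We prove that, after a transient at the starting point, a two-state governor confines both systems to an arbitrarily thin tube around the route. No gain depends on the tube width $w$, no excitation is required, and the crossing takes time $O(w^{-2})$.

For known input gains and a start without model mismatch, we characterize the crossing time up to constants by a convex problem. The governor is then within a constant factor of every forward, speed-limited crossing of a tube narrower by a constant factor, even one planned with the true parameters. The optimal time can have order $w^{-1}$, $w^{-2}$, or any rational power in between.

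## I. Introduction

Model reference adaptive control guarantees that the tracking error tends to zero. During the transient, the standard guarantee is only a bound $E_1$ that grows with the initial parameter error [1]. Fisher, Autenrieb and Annaswamy [2] enforce state constraints on such a system by modifying only its reference input. Their Error-Based Safety Buffer (EBSB) keeps both the plant and the reference model safe, provided that opposing parts of the boundary are more than $E_1$ apart. They observe that narrower regions must otherwise be removed or widened. When the input matrix is uncertain, their second design protects only the plant. Both designs retain a positive residual buffer.

This leaves a basic question. Is a narrow region closed to a given adaptive controller, or is it only slow to cross? The reference input does not appear in the error model of EBSB, but it determines where the regressor is evaluated. It therefore controls how quickly the adaptive law is exposed to its own parameter error.

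Existing methods obtain small margins by other means. Adaptive barrier functions [3], [4] and the reference-level filter in [5] use margins that depend on the size of the uncertainty. Estimation reduces such margins [6], and removes them under persistent excitation [7]. Closed-loop reference models [8], $\mathcal L_1$ reference governors [9] and set-theoretic adaptive laws [10] reduce the transient itself, by increasing a gain or a bandwidth.

Slowing a reference in response to an error is an old idea [11], and our governor has the form of an explicit reference governor [12]. Such governors, including learning-based ones [13], rely on stability of the loop when the reference is held. An unexcited adaptive loop has neutral and arbitrarily slow modes, and its Lyapunov function need not become small. Stopping the reference therefore does not evidently prevent a later burst of error, a familiar hazard in the absence of excitation [14]. Our main technical result excludes such bursts along the route, uniformly in the level of excitation.

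The contributions are as follows, under the assumptions of Section II.

1. For routes satisfying a recurrence condition, an Error-Based Speed Governor (EBSG) needs clearance of order $E_1$ only at the starting point. It protects both the plant and the reference model, with known or unknown input gains. Tracking is asymptotically exact, even when the target touches the boundary.
2. For known input gains and a start without mismatch, we determine the crossing time up to constants. EBSG attains it on each instance, in the sense described in the abstract.

To our knowledge, neither result was previously available at fixed gain without excitation.

Section II states the problems, which are solved in Sections III and IV. Section V gives examples and limitations. All proofs are in the appendices.

## II. Preliminaries and Statement of the Problem

### A. The Adaptive System

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $a^+=\max\{a,0\}$. The plant is

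$$\dot x=Ax+B(\Lambda u-F(x)\theta_*),\qquad \Lambda=\operatorname{diag}(\lambda_*),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\theta_*\in\mathbb R^p$.

**Assumption 1.** The state is measured, $B$ has full column rank, $F$ is locally Lipschitz, and $A_m=A+BK$ is Hurwitz. The constants $\theta_*$ and $\lambda_*$ lie in a known compact set $\Theta$ and a known compact box $L\subset(0,\infty)^m$, respectively.

Fix $Q\succ0$, let $A_m^\top P+PA_m=-Q$, and set $e=x-x_m$. We use the adaptive controller of [2], with arbitrary fixed gains $\gamma_\theta,\gamma_\vartheta>0$:

$$\begin{aligned}
\dot x_m&=A_mx_m+Br_s,&\dot{\hat\theta}&=-\gamma_\theta F(x)^\top B^\top Pe,\\
u&=\operatorname{diag}(\hat\vartheta)\phi,&\dot{\hat\vartheta}&=\operatorname{Proj}\big(-\gamma_\vartheta\operatorname{diag}(\phi)B^\top Pe\big),\\
\phi&=Kx+r_s+F(x)\hat\theta .
\end{aligned}\tag{2}$$

Here $\hat\lambda_i:=1/\hat\vartheta_i$ and $\hat\lambda(0)\in L$. The projection sets a component to zero when it would take $\hat\lambda$ out of $L$. Solutions are absolutely continuous and satisfy the equations almost everywhere; see [15] for local existence with the projection. Only $r_s$ is available for design.

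The parameter error is $z=(z_\theta,z_\lambda)=(\hat\theta-\theta_*,\hat\lambda-\lambda_*)\in\mathbb R^q$. In the *known-$\Lambda$ case* we take $\Lambda=I$ and $\hat\vartheta_i\equiv1$, and omit all $\lambda$-components below.

The standard Lyapunov function

$$V=e^\top Pe+\frac{|z_\theta|^2}{\gamma_\theta}+\sum_i\frac{\lambda_{*i}(\hat\vartheta_i-1/\lambda_{*i})^2}{\gamma_\vartheta}\tag{3}$$

satisfies $\dot V\le-e^\top Qe$ for every input, with equality when $\Lambda$ is known. Hence $|e|\le E_1:=\sqrt{V(0)/\lambda_{\min}(P)}$. We will have $e(0)=0$, and we fix $R>0$ with $R^2\ge\gamma_\theta V(0)$ for all admissible parameters.

### B. Routes

**Definition 1.** A *route* is a pair of bounded continuous functions $\xi(s,t)$ and $r_0(s,t)$ on $[0,1]\times[0,\infty)$ that satisfy $\partial_t\xi=A_m\xi+Br_0$ and are $\ell$-Lipschitz in $s$, uniformly in $t$. Its *target* is $x_*=\xi(1,\cdot)$.

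Throughout, $x(0)=x_m(0)=\xi(0,0)$.

Let $\mathcal F_s$ be the linear span of the entries of $F(\xi(s,\cdot))$. When $\Lambda$ is unknown, include also the entries of $K\xi(s,\cdot)+r_0(s,\cdot)$.

**Assumption 2 (Recurrence).** There are $\tau,\beta>0$ such that, for every $s$, every $f\in\mathcal F_s$, and every interval $I\subset[0,\infty)$ of length $\tau$,

$$\sup_{t\ge0}|f(t)|\le\beta\max_{t_1,t_2\in I}\Big|\int_{t_1}^{t_2}f\Big| .$$

This is not an excitation condition. The space $\mathcal F_s$ may be trivial, and its dimension may vary with $s$. The assumption says that a signal which is small during one window cannot become large later. It is related in spirit to the regular regressors of [16].

**Lemma 1.** *Assumption 2 holds in each of the following cases:*

- *(a) $\xi$ and $r_0$ do not depend on $t$.*
- *(b) $F$ is real analytic, and $(\xi,r_0)=(1-s)(x_a,r_a)+s(x_b,r_b)$, where $(x_a,r_a)$ and $(x_b,r_b)$ are almost periodic state–input pairs of the reference model.*

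Define the ideal input, the regressor along the route, and an associated seminorm:

$$\begin{gathered}
u_0=\Lambda^{-1}(K\xi+r_0+F(\xi)\theta_*),\qquad \Psi_s(t)=\big[\,F(\xi),\ -\operatorname{diag}(u_0)\,\big],\\
|v|_s=\sup_{t\ge0}|\Psi_s(t)v|.
\end{gathered}\tag{4}$$

The components of $\Psi_sv$ belong to $\mathcal F_s$. The quantity $|z|_s$ measures the part of the parameter error that affects the dynamics at position $s$. The start is called *trimmed* if $|z(0)|_0=0$.

### C. Statement of the Problem

**Problem 1 (Narrow Safe Sets).** Given a closed set $S$ containing the route, choose $r_s$ so that $x$ and $x_m$ remain in $S$ and $x-x_*\to0$. The gains must not grow as $S$ narrows away from the start.

**Problem 2 (Crossing Time).** Determine the time needed to follow the route with both $x$ and $x_m$ within distance $w$ of it.

The symbols $c,C$ denote positive constants that may change from line to line, and $O(\cdot)$ has the same convention in the appendices. These constants depend only on the known data above, including the route. They do not depend on $S$, on the true parameters, or on the quantities $k$ and $\epsilon$ introduced next.

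## III. Safe Adaptive Control in Narrow Safe Sets

### A. Error-Based Speed Governor

A *tolerance profile* is a $1$-Lipschitz function $\epsilon$ on $[0,1]$ that is positive on $[0,1)$ and vanishes at $1$. With $\eta=x-\xi(s,t)$, EBSG is

$$\begin{aligned}
r_s&=r_0(s,t)-kB^\top P\eta,\\
\dot\omega&=-\omega+|e|+|\eta|,&\omega(0)&=\exp(\tau)\,\epsilon(0),\\
\dot s&=(\epsilon(s)-\omega)^+,&s(0)&=0 .
\end{aligned}\tag{5}$$

Let $t_0$ be the first time at which $\omega\le\epsilon(s)$, and define

$$\mathcal E=|x-\xi(s,t)|+|x_m-\xi(s,t)|+|u-u_0(s,t)|+|z|_s .$$

Our main result for Problem 1 is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\Lambda$ known or unknown. There are constants $k_0,C\ge1$ with the following property. For every $k\ge k_0$ and every tolerance profile, the solution of (1), (2), (5) is global and bounded. With $M=Ck^2$:*

- *(a) The time $t_0$ is finite. For $t\le t_0$, we have $s=0$ and $\mathcal E\le M|z(0)|_0$, and both $x$ and $x_m$ lie within $E_1+C/\sqrt k$ of $\xi(0,t)$.*
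- *(b) $\mathcal E(t)\le M\epsilon(s(t))$ for all $t\ge t_0$.*
- *(c) $\int_0^\infty\epsilon(s(t))^2\,dt\le C$. Moreover, $s\to1$ and $x-x_*\to0$.*

For a closed set $S\ne\mathbb R^n$, define the clearance

$$\varrho(s)=\inf_{t\ge0}\operatorname{dist}\big(\xi(s,t),\mathbb R^n\setminus S\big).$$

**Corollary 1.** *In the setting of Theorem 1, suppose that $\varrho(s)>0$ for $s<1$ and*

$$\varrho(0)\ge\min\{E_1+C/\sqrt k,\ M|z(0)|_0\}.$$

*Choose $\epsilon(s)=\min\{1-s,\ \varrho(s)/\max\{M,\ell\}\}$. Then $x(t),x_m(t)\in S$ for all $t$, and $x-x_*\to0$. If $\varrho(s)/(1-s)$ is bounded away from zero, the tracking error is $O(t^{-1/2})$.*

**Remark 1.** The corollary allows arbitrarily small positive clearance along the route, and zero clearance at the target. A trimmed start needs only $\varrho(0)>0$. An untrimmed start needs some room in general: if $F$ is constant and $\Lambda$ is known, then $e$ does not depend on $r_s$.

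### B. Intuition Behind EBSG

The governor advances only when the filtered error is below the tolerance. Under Assumption 2, this certifies that the unmeasured mismatch $|z|_s$ is also small. Otherwise the governor holds $s$ fixed. Lemma 4 shows that the error can then grow only by a fixed factor, however long the hold lasts and however weak the excitation is.

The feedback in (5) holds the plant near the route. Holding only the reference model would not suffice. For a scalar plant with $F(x)=x$, $\Lambda=1$ and $x_m\equiv0$, the error obeys $\dot e=(A_m+Bz)e$, which is unstable when $Bz$ is large. The gain $k$ must dominate this effect, but need not increase as the tolerance decreases.

## IV. The Time Needed to Cross a Narrow Passage

For $0<w\le1/2$, use the profile $\epsilon(s)=\min\{w,1-s\}$. Let $T_w$ be the first time at which $s=1-w$. Theorem 1(c) gives

$$T_w\le C/w^2\tag{6}$$

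with $\Lambda$ known or unknown. For the rest of this section, $\Lambda$ is known and the start is trimmed.

**Definition 2.** A *$w$-passage* of duration $T$ consists of an integrable input $r_s$ for (1)–(2) and a nondecreasing Lipschitz map $s$ from $[0,T]$ onto $[0,1]$ such that:

- both $x(t)$ and $x_m(t)$ stay within $w$ of $\xi(s(t),t)$;
- $s$ increases by at most $w$ on any interval of length at most $\tau$.

The input may depend on $\theta_*$. The infimum of the durations is $T_{\rm opt}(w)$.

Let $\mathcal K_w(s)=\{v:|v|\le R,\ |v|_s\le w\}$, and define

$$\mathcal D(w)=\inf_\psi\int_0^1\max_{v\in\mathcal K_w(s)}v^\top\psi'(s)\,ds .\tag{7}$$

The infimum is over Lipschitz curves with $\psi(0)=z(0)$ and $\psi(s)\in\mathcal K_w(s)$ for every $s$. This convex problem contains no plant dynamics. It measures the cost of moving the parameter error so that its effect stays below $w$.

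Our main result for Problem 2 is the following.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\Lambda$ be known, and let the start be trimmed. After enlarging $k_0$ if necessary, fix $k\ge k_0$. There are positive constants $\kappa_1\le1\le\kappa_2$ and $M'$, independent of $w$ and $\theta_*$, such that for $0<w\le1/2$:*

- *(a) $T_w\le M'\big(w^{-1}+w^{-2}\mathcal D(\kappa_1w)\big)$.*
- *(b) $M'\,T_{\rm opt}(w)\ge w^{-1}+w^{-2}\mathcal D(\kappa_2w)$.*
- *(c) $T_w\le M'^2\,T_{\rm opt}(\kappa_1w/\kappa_2)$. Also, $T_{\rm opt}(M'w)\le T_w$ whenever $M'w\le1/2$.*

**Corollary 2.** *In the setting of Theorem 2, both $T_w$ and $T_{\rm opt}(w)$ have the following orders as $w\to0$:*

- *(a) $w^{-1}$, if the dimension of $\{v:|v|_s=0\}$ is constant on $[0,1]$.*
- *(b) $w^{-2}$, if $z(0)\ne0$ and $|\cdot|_1$ is a norm.*
- *(c) $w^{-2a/(a+b)}$, if $\Psi_s(t)=[\,s^a,\ s^{a+b}\,]$ with integers $a>b\ge1$, and $z(0)=(0,1)$.*

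*In case (b), the lower bound holds without any route or speed restriction. Any input that keeps $|e|\le w$ on $[0,T]$, with $T\ge\tau$, and achieves $|x-x_*|\le w$ on $[T-\tau,T]$ satisfies*

$$T\ge\frac{|z(0)|^2}{\gamma_\theta\|Q\|\,w^2}-O(1).\tag{8}$$

**Remark 2.** The tube itself often imposes the speed limit in Definition 2, up to a constant. Suppose that the route consists of equilibria, and that some vector $n_0$ satisfies $n_0^\top B=0$ and $n_0^\top\xi(s)=s$. Then $n_0^\top\dot x=n_0^\top A_m(x-\xi)=O(w)$ inside the tube.

## V. Examples and Discussion

### A. A Narrow Gap

Consider a planar point mass with unknown mass, linear stiffness and linear damping, initially at rest at the origin. This start is trimmed for every parameter value. Take any Lipschitz path of rest positions from the origin that keeps clear of the obstacles. By Lemma 1(a) and Corollary 1, one gain $k$ serves for every positive clearance around that path.

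### B. A Target on the Boundary

Let $S$ be convex and $F$ analytic, and let $x_*$ be the almost periodic response to an almost periodic command, with values in $S$. Start at an interior equilibrium $x_0$ that meets the starting condition of Corollary 1, and take $\xi=(1-s)x_0+sx_*$. Convexity gives $\varrho(s)\ge(1-s)\varrho(0)$. EBSG therefore tracks $x_*$ safely with no residual buffer, even if $x_*$ lies on the boundary.

### C. Crossing Times

A double integrator with $\xi(s)=(s,0)$ and $F(x)=[\,x_1^a,\ x_1^{a+b}\,]$ realizes Corollary 2(c). Thus every rational exponent between $1$ and $2$ occurs for a polynomial plant with two states and two parameters.

Varying the speed matters. For the same route with $F(x)=x_1$ and $z(0)=1$, the proof of Theorem 2(b) gives $s|z|\le Cw$ on every $w$-passage. A fixed fraction of $V(0)$ must therefore be dissipated before $s$ reaches $2Cw$, which takes time at least $cw^{-2}$. A constant-speed passage consequently needs time at least $cw^{-3}$, whereas EBSG needs $O(w^{-2})$.

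### D. Limitations

The filters of [2] accept arbitrary bounded commands and do not need a route. EBSG requires a route satisfying Assumption 2 and a start on that route. The model and measurements are assumed exact. The constants obtained in Lemma 4 grow very rapidly with $q$, so the proof does not give a practical tuning rule for $k$.

## VI. Conclusions and Future Work

Along recurrent routes, and given enough clearance at the start, a fixed adaptive controller can take both its plant and its reference model through arbitrarily narrow passages. The cost is a crossing time of order at most $w^{-2}$. For known input gains and a trimmed start, the convex problem (7) determines this cost up to constants. Matching lower bounds for unknown input gains, practical constants, and the effect of noise remain open.

## Appendix I

### A. Proof of Lemma 1

In case (a), every function in $\mathcal F_s$ is constant, so $\tau=\beta=1$ works.

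For case (b), we use three standard facts about almost periodic functions [17]. They form a Banach algebra under the supremum norm, closed under composition with continuous functions. The mean of a product is a continuous inner product on this algebra. Their approximate periods are relatively dense.

The generators $f_i(s)$ of $\mathcal F_s$ are analytic functions of $s$ with values in this algebra. This follows from Cauchy's estimates for $F$ near the compact closure of the route.

Fix $s_0$. Choose a maximal subfamily $g_1,\dots,g_l$ of generators whose Gram determinant is not identically zero. If there is none, then $\mathcal F_s=\{0\}$ and there is nothing to prove.

If the determinant vanishes at $s_0$, then $\sum a_ig_i(s_0)=0$ with some $a_j\ne0$. Replace $g_j$ by $\sum a_ig_i(s)/(s-s_0)$. This lowers the order of vanishing by two, so after finitely many steps the $g_i(s_0)$ are independent. The Gram determinant of $g_1,\dots,g_l,f_i$ remains identically zero. Hence $\mathcal F_s\subseteq\operatorname{span}\{g_i(s)\}$ for $s$ near $s_0$.

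For a unit vector $a$, the function $\sum a_ig_i(s_0)$ is nonzero, so its integral over some interval is nonzero. Translate that interval by approximate periods. This gives $\tau,\mu>0$ such that every window of length $\tau$ contains an interval on which the integral has modulus at least $2\mu$. The bound $\mu$ persists for nearby $(a,s)$. Compactness of the unit sphere, and then of $[0,1]$, gives uniform $\tau$ and $\beta$. ∎

### B. Preliminary Estimates

Let $B^\dagger=(B^\top B)^{-1}B^\top$.

**Lemma 2.** *Let the components of $f$ lie in $\mathcal F_s$, and let $\zeta$ be absolutely continuous on an interval $I\subset[0,\infty)$ of length $\tau$. Then*

$$\sup_{t\ge0}|f|+\max_I|\zeta|\le C\int_I\big(|\zeta|+|\dot\zeta-Bf|\big).$$

*Proof.* Call the integral $J$. On $I$, the function $B^\dagger\zeta$ differs by at most $CJ$ from a primitive $g$ of $f$. Thus $\int_I|g|\le CJ$.

Let $\mu=\sup|f_i|$. Assumption 2 gives $|g_i|\ge\mu/(2\beta)$ somewhere in $I$. Since $|\dot g_i|\le\mu$, we have $|g_i|\ge\mu/(4\beta)$ on a subinterval of length $\min\{\tau/2,1/(4\beta)\}$. Hence $\mu\le CJ$.

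It follows that $\int_I|\dot\zeta|\le CJ$. Since $\min_I|\zeta|\le J/\tau$, the bound on $\zeta$ follows. ∎

Now consider the closed loop with (5). We have $0\le\dot s\le\epsilon(s)\le1-s$. By (3), $z$ stays in the box

$$Z=[-R,R]^p\times(L-\lambda_*),$$

which contains zero. Set

$$\begin{gathered}
\nu=-kB^\top P\eta,\qquad U=\eta^\top P\eta,\qquad D=\Lambda\operatorname{diag}(\hat\vartheta),\\
\alpha=\frac{\lambda_{\min}(Q)}{4\|P\|},\qquad c_1=2\ell\|P\|^{1/2}.
\end{gathered}$$

The diagonal matrix $D$ satisfies $cI\preceq D\preceq CI$. We compute all constants on the region $U\le U_{\max}:=(1+c_1^2/(4\alpha))/\alpha$, and show below that this region is invariant. We take $k_0\ge1$ and enlarge it finitely many times.

Subtracting the route dynamics from (1) gives

$$\dot\eta=A_m\eta+B\big[\Lambda(u-u_0)+O(|\eta|)\big]+\rho,\qquad|\rho|\le\ell\dot s .\tag{9}$$

From $\operatorname{diag}(\hat\lambda)u=\phi$ we obtain

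$$\operatorname{diag}(\hat\lambda)(u-u_0)=\nu+\Psi_sz+K\eta+(F(x)-F(\xi))\hat\theta ,$$

and therefore

$$\Lambda(u-u_0)=D(\nu+\Psi_sz)+O(|\eta|).\tag{10}$$

Since $B^\top P\eta=-\nu/k$, these identities imply

$$\dot U\le-\eta^\top Q\eta-\frac ck|\nu|^2+\frac Ck|\nu|(|z|_s+|\eta|)+c_1\sqrt U\,\dot s .$$

Completing the square and taking $k_0$ large gives

$$\dot U\le-2\alpha U+\frac Ck|z|_s^2+c_1\sqrt U\,\dot s .\tag{11}$$

Near $U=U_{\max}$, the right-hand side is negative for large $k_0$. The region is therefore invariant. All states are bounded, and the solution is global.

Equations (9)–(10) also give

$$\dot\nu=-k\big[B^\top PBD\nu+O(|\eta|+|z|_s+\dot s)\big].$$

Thus $\nu^\top(B^\top PB)^{-1}\nu$ decreases whenever $|\nu|>C(|\eta|+|z|_s+\dot s)$. Consequently,

$$\max_{[t_1,t_2]}|\nu|\le C|\nu(t_1)|+C\max_{[t_1,t_2]}(|\eta|+|z|_s+\dot s).\tag{12}$$

Since $\nu(0)=0$, the signals $\nu$, $u$ and $\phi$ are bounded independently of $k$. In particular,

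$$|\dot z|\le C|e| .\tag{13}$$

Define the linear map $d(v)=F(x)v_\theta-\operatorname{diag}(u)v_\lambda$. The error model is

$$\dot e=A_me+Bd(z).\tag{14}$$

For a constant vector $\bar z\in Z$, set

$$\bar e=e+B\operatorname{diag}(\bar z_\lambda)\Lambda^{-1}B^\dagger\eta .$$

By (9), the derivative of the added term is $B\operatorname{diag}(\bar z_\lambda)(u-u_0)+O(|\eta|+\dot s)$. This cancels the part of $Bd(\bar z)$ that contains $u-u_0$, leaving

$$\dot{\bar e}=A_m\bar e+Bd(z-\bar z)+B\Psi_s\bar z+O(|\eta|+\dot s).\tag{15}$$

Finally, let $N=|e|+|\eta|+|z|_s$.

**Lemma 3.** *For $t\ge\tau$,*

$$N(t)\le C\int_{t-\tau}^t(|e|+|\eta|+\dot s).$$

*Proof.* Call the integral $J$, and let $I=[t-\tau,t]$. By (13), $z$ and $s$ vary by at most $CJ$ on $I$.

Take $\bar z=z(t)$, and apply Lemma 2 with $\zeta=\bar e$ and $f=\Psi_{s(t)}\bar z$. Equation (15) gives $|z(t)|_{s(t)}+|\bar e(t)|\le CJ$. Since $\Psi_s$ is Lipschitz in $s$, we have $|z|_s\le CJ$ throughout $I$.

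Choose $t'\in I$ with $|\eta(t')|\le J/\tau$, and let $\mu=\max_{[t',t]}\sqrt U$. Integrating (11) gives $\mu^2\le CJ^2+c_1\mu J$. Hence $|\eta(t)|\le CJ$, and then $|e(t)|\le CJ$. ∎

### C. Absence of Bursts

**Lemma 4.** *If $s$ is constant on $[t_1,t_2]$, then $N(t)\le Ck\,N(t_1)$ on that interval.*

*Proof.* All maxima below are over $[t_1,t_2]$. Set

$$N_1=N(t_1),\quad h=\max|\eta|,\quad X=\max|z|_s,\quad y_0=kN_1+h+\sqrt{hX}.$$

By (10) and (12), every $v\in Z$ satisfies

$$|d(v)|\le|v|_s+C(kN_1+h+X).\tag{16}$$

**Step 1: A family of Lyapunov functions.** For $\bar z\in Z$, write $(\bar\theta,\bar\lambda)=(\theta_*,\lambda_*)+\bar z$, and define

$$V_{\bar z}=\bar e^\top P\bar e+\frac{|\hat\theta-\bar\theta|^2}{\gamma_\theta}+\sum_i\frac{\bar\lambda_i(\hat\vartheta_i-1/\bar\lambda_i)^2}{\gamma_\vartheta}.$$

Then

$$c|z-\bar z|^2\le V_{\bar z}\le C(|e|^2+h^2+|z-\bar z|^2).\tag{17}$$

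Since $\bar\lambda\in L$, the projection can only decrease $\dot V_{\bar z}$. Also, $(\bar\lambda_i\hat\vartheta_i-1)\phi_i=(\bar\lambda_i-\hat\lambda_i)u_i$. The derivative of the two parameter terms is therefore at most $-2e^\top PBd(z-\bar z)$. With (15), this gives

$$\dot V_{\bar z}\le-\bar e^\top Q\bar e+2(\bar e-e)^\top PBd(z-\bar z)+C|\bar e|(|\bar z|_s+h).$$

Using $|\bar e-e|\le Ch$, (16), and Young's inequality,

$$\dot V_{\bar z}\le-c|e|^2+C(y_0^2+|\bar z|_s^2).\tag{18}$$

**Step 2: Distance to a polytope.** Let

$$W(s)=\frac1\tau\int_0^\tau\Psi_s^\top\Psi_s\,dt,\qquad H=W(s)^{1/2}.$$

Assumption 2 and the Cauchy–Schwarz inequality give

$$|Hv|_\infty\le|v|_s\le C|Hv|_\infty .\tag{19}$$

For $y>0$, let $Z_y=\{v\in Z:|Hv|_\infty\le y\}$. Let $\Delta(v,y)$ be the distance from $v$ to $Z_y$ in the maximum norm.

Fix $y>y_0$, and set $\mathcal V(t)=\min_{\bar z\in Z_y}V_{\bar z}(t)$. Since $z(t_1)\in Z_y$, we have $\mathcal V(t_1)\le Cy^2$. For $t'<t$, applying (18) to a minimizer at time $t'$ gives

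$$\mathcal V(t)\le\mathcal V(t')-c\int_{t'}^t|e|^2+Cy^2(t-t').\tag{20}$$

Let $t^*$ maximize $\mathcal V$. There are two cases.

- If $t^*<t_1+\tau$, then $\mathcal V(t^*)\le Cy^2$. Set $v_y=0$.
- Otherwise, (20) and maximality give $\int_{t^*-\tau}^{t^*}|e|^2\le Cy^2$. Lemma 3 then gives $N(t^*)\le Cy$. Set $v_y=z(t^*)$.

In both cases, (17) yields

$$v_y\in Z_{Cy},\qquad\max_t\Delta(z(t),y)\le C\big(y+\Delta(v_y,y)\big).\tag{21}$$

**Step 3: Counting slopes.** The number $\Delta(v,y)$ is the value of a feasible linear program with $6q$ inequalities. The quantities $v$ and $y$ occur only on its right-hand side. Its dual feasible set is therefore independent of $(v,y)$, and has at most $2^{6q}$ vertices.

By linear programming duality, $\Delta(v,\cdot)$ is convex, nonincreasing and piecewise affine. Its slopes belong to a single set of at most $2^{6q}$ numbers, independent of $v$.

Let $\sigma(y)$ be the modulus of the right derivative of $\Delta(v_y,\cdot)$ at $y$. Since $\Delta(v_y,Cy)=0$, convexity gives $\Delta(v_y,y)\le Cy\,\sigma(y)$. By (21), there is a constant $C_0$ such that

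$$\max_t\Delta(z(t),y)\le C_0\,y\,(1+\sigma(y))\qquad\text{for all }y>y_0 .\tag{22}$$

Put $y'=(1+4C_0)y$. Convexity gives $\Delta(v_{y'},y)\ge(y'-y)\sigma(y')$. The point $v_{y'}$ is either zero or a point of the trajectory, so (22) bounds the left-hand side. Hence

$$\sigma(y')\le\tfrac14(1+\sigma(y)).$$

Along the sequence $(1+4C_0)^jy$, the value of $\sigma$ therefore strictly decreases as long as it exceeds one. It takes at most $2^{6q}$ values, so $\sigma\le1$ for some $j\le2^{6q}$.

At that level, (19), (22) and $\|H\|\le C$ give $X\le C(1+4C_0)^jy$. Letting $y\downarrow y_0$ proves $X\le Cy_0$.

**Step 4: Closing the loop.** Absorbing the term $\sqrt{hX}$ gives $X\le C(kN_1+h)$. Equation (11) with $\dot s=0$ gives $h\le C(N_1+X/\sqrt k)$. For large $k_0$, these inequalities imply $X+h\le CkN_1$.

By (16), $|d(z)|\le CkN_1$. Since $A_m$ is Hurwitz, (14) gives the same bound for $|e|$. ∎

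### D. Proof of Theorem 1

Equation (10) gives $\mathcal E\le CkN$.

**Proof of Claim (a).** The choice of $\omega(0)$ ensures $t_0\ge\tau$, and $s=0$ up to $t_0$. Lemma 4 gives $N\le Ck|z(0)|_0$ on this interval. Equation (11) gives $|\eta|\le C/\sqrt k$ there, and $|e|\le E_1$ always holds. Finiteness of $t_0$ follows from the integral bound in Claim (c).

**Proof of Claim (b).** Suppose first that $\omega(t)\le\epsilon(s(t))$. Then

$$\int_{t-\tau}^t(|e|+|\eta|)\le\exp(\tau)\,\epsilon(s(t)).$$

Also $\frac d{dt}\epsilon(s)\ge-\dot s\ge-\epsilon(s)$, so $\dot s\le\exp(\tau)\,\epsilon(s(t))$ throughout $[t-\tau,t]$. Lemma 3 gives $N(t)\le C\epsilon(s(t))$.

At any other $t\ge t_0$, let $t_1$ be the last earlier time at which $\omega\le\epsilon(s)$. Then $s$ is constant on $[t_1,t]$, and Lemma 4 gives $N(t)\le Ck\,\epsilon(s(t))$.

**Proof of Claim (c).** Let $\bar\epsilon=\max\epsilon$ and $a_0=\int_0^\tau|z|_0^2\le C$. The following integrals are over $[0,T]$, for arbitrary $T$. We have $\int\dot s^2\le\bar\epsilon$. Lemma 3 and (11), respectively, give

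$$\int|z|_s^2\le a_0+C\int(|e|^2+|\eta|^2+\dot s^2),\qquad\int|\eta|^2\le\frac Ck\int|z|_s^2+C\int\dot s^2 .$$

For large $k_0$, it follows that

$$\int|\eta|^2\le\frac Ck\Big(a_0+\int|e|^2\Big)+C\bar\epsilon .\tag{23}$$

From (5), $\epsilon(s)\le\dot s+\omega$ and $\int\omega^2\le\omega(0)^2+\int(|e|+|\eta|)^2$. Therefore

$$\int\epsilon(s)^2\le C\Big(\bar\epsilon+a_0+\int|e|^2\Big).\tag{24}$$

The right-hand side is bounded independently of $T$, because $\dot V\le-e^\top Qe$. Since $s$ is monotone and $\epsilon>0$ on $[0,1)$, we obtain $s\to1$. Claim (b) then gives

$$|x-x_*|\le(M+\ell)(1-s)\to0 .\tag{25}$$

This completes the proof. ∎

### E. Proof of Corollary 1

The function $\varrho$ is $\ell$-Lipschitz, so $\epsilon$ is a tolerance profile. Claims (a) and (b) place both states in the closed ball of radius $\varrho(s)$ about $\xi(s,t)$. This ball lies in $S$.

Under the additional condition, $\epsilon(s)/(1-s)$ is bounded away from zero. Since $t(1-s(t))^2\le\int_0^t(1-s)^2$, Claim (c) and (25) give the rate. ∎

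## Appendix II

Here $\Lambda$ is known, so $z=z_\theta$ and $\Psi_s=F(\xi(s,\cdot))$. For every input, $|z(t)|\le|z(0)|\le R$. We enlarge the region on which constants are computed to include the unit neighborhood of the route.

### A. Proof of Theorem 2

**Proof of Claim (a).** The start is trimmed, so $a_0=0$ and $|z|_s\le Mw$ on $[0,T_w]$.

Let $\kappa_1\in(0,1]$. Take any curve $\psi$ admissible for $\mathcal D(\kappa_1w)$, and let $\mathcal J$ be its cost. Set $\bar z(t)=\psi(s(t))$ and

$$Y=e^\top Pe+|z-\bar z|^2/\gamma_\theta .$$

Then $Y(0)=0$, and

$$\dot Y=-e^\top Qe+2e^\top PBF(x)\bar z-\frac2{\gamma_\theta}(z-\bar z)^\top\dot{\bar z}.$$

We have $|F(x)\bar z|\le\kappa_1w+C|\eta|$. Moreover, $z-\bar z$ belongs to the symmetric convex set $(1+M/\kappa_1)\mathcal K_{\kappa_1w}(s)$. Integrating over $[0,T_w]$, using $Y\ge0$ and changing variables from $t$ to $s$ in the last term, gives

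$$\int|e|^2\le C\kappa_1^2w^2T_w+C\int|\eta|^2+\frac{CM}{\kappa_1}\mathcal J .$$

By (23), the term containing $\eta$ can be absorbed for large $k_0$, at the cost of adding $Cw$. Since $\epsilon(s)=w$ on this interval, (24) yields

$$w^2T_w\le Cw+C\kappa_1^2w^2T_w+\frac{CM}{\kappa_1}\mathcal J .$$

Choose $\kappa_1$ with $C\kappa_1^2\le1/2$, and take the infimum over $\psi$.

**Proof of Claim (b).** Consider a $w$-passage of duration $T$. The speed limit gives $1\le w(T/\tau+1)$. Thus $T\ge\tau/(2w)\ge\tau$.

On the passage, $|e|\le2w$ and $|\dot z|\le Cw$. Fix $t\in[0,T]$ and a window $I\subset[0,T]$ of length $\tau$ containing $t$. Both $s$ and $z$ vary by at most $Cw$ on $I$. Apply Lemma 2 with $\zeta=e$ and $f=\Psi_{s(t)}z(t)$. Since $\dot e=A_me+BF(x)z$, it gives

$$|z(t)|_{s(t)}\le Cw .$$

Define $\hat s(t)=(1-w)s(t)+wt/T$. This is a bi-Lipschitz bijection from $[0,T]$ onto $[0,1]$, with $|\hat s-s|\le w$. The curve defined by $\psi(\hat s(t))=z(t)$ is therefore admissible for $\mathcal D(\kappa_2w)$, for a suitable constant $\kappa_2\ge1$.

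For every $v\in\mathcal K_{\kappa_2w}(\hat s(t))$,

$$|v^\top\dot z|=\gamma_\theta|e^\top PBF(x)v|\le Cw^2 .$$

Hence $\mathcal D(\kappa_2w)\le Cw^2T$. Together with $T\ge\tau/(2w)$, this proves the claim.

**Proof of Claim (c).** The first inequality follows from Claim (a) and Claim (b) applied at width $\kappa_1w/\kappa_2$.

For the second, use the EBSG trajectory with the schedule $s/(1-w)$. Both states stay within $(M+\ell)w$ of the corresponding point of the route. The schedule increases by at most $2\tau w$ per window. This is an $M'w$-passage once $M'\ge\max\{M+\ell,2\tau\}$. ∎

### B. Proof of Corollary 2

By Theorem 2(c), it suffices to bound $T_w$ from above and $T_{\rm opt}$ from below. Constants in this proof may depend on the instance.

**Proof of Claim (a).** By (19), $W(s)$ has constant rank. It is Lipschitz, and its nonzero eigenvalues are bounded away from zero. The orthogonal projector $\Pi(s)$ onto its range is therefore Lipschitz.

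We use Kato's parallel transport [18]:

$$\psi'=(\Pi'\Pi-\Pi\Pi')\psi,\qquad\psi(0)=z(0).$$

The coefficient matrix is skew-symmetric, so $|\psi|$ is constant. Also $(\Pi\psi)'=\Pi'\Pi\psi$ and $\Pi(0)\psi(0)=0$, so $\Pi\psi\equiv0$. Thus $\psi$ is admissible for every $w$, and $\psi'$ lies in the range of $\Pi$.

Every $v\in\mathcal K_w(s)$ satisfies $|\Pi v|\le Cw$. Hence $\mathcal D(w)\le Cw$, and Theorem 2 gives the order $w^{-1}$.

**Proof of Claim (b).** The upper bound is (6).

Under the conditions of (8), apply Lemma 2 on $[T-\tau,T]$ with $\zeta=e$ and $f=\Psi_1z(T)$. This gives $|z(T)|_1\le Cw$. Since $|\cdot|_1$ is a norm, $V(T)\le Cw^2$. Therefore

$$\frac{|z(0)|^2}{\gamma_\theta}-Cw^2\le V(0)-V(T)=\int_0^Te^\top Qe\le\|Q\|w^2T ,$$

which proves (8). Every $w$-passage satisfies these conditions with $Cw$ in place of $w$.

**Proof of Claim (c).** Here $|v|_s=s^a|v_1+s^bv_2|$ and $R\ge1$. By Theorem 2, it suffices to show that $\mathcal D(w)$ has order $w^{2b/(a+b)}$.

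For the lower bound, let $s_1^{a+b}=2w$ and

$$\mu=\frac{w}{\sqrt2\,s_1^a}=\frac{s_1^b}{2\sqrt2}.$$

For $s\le s_1$, the set $\mathcal K_w(s)$ contains the Euclidean ball of radius $\mu$. Every admissible curve has $|\psi(0)|_{s_1}=2w$ and $|\psi(s_1)|_{s_1}\le w$. Thus $|\psi(s_1)-\psi(0)|\ge\mu$, and its cost is at least $\mu^2=s_1^{2b}/8$.

For the upper bound, let $s_0^{a+b}=w$, and set

$$g(s)=(s^b-ws^{-a})^+,\qquad\psi=\frac{(-g,\,1)}{\sqrt{1+g^2}},$$

with $g(0)=0$. This curve is admissible and is constant on $[0,s_0]$. For $s>s_0$,

$$\psi'=-\frac{g'\,(1,\,g)}{(1+g^2)^{3/2}},\qquad0\le g'\le(a+b)s^{b-1}.$$

Every $v\in\mathcal K_w(s)$ satisfies $|v_1+gv_2|\le(1+R)ws^{-a}$ there. Consequently,

$$\mathcal D(w)\le Cw\int_{s_0}^1s^{b-a-1}\,ds\le Cw\,s_0^{b-a}=Cw^{2b/(a+b)} .$$

This completes the proof. ∎
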